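\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}

\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\Ctwo}{\mathrm{C}^2}
\newcommand{\NEXP}{\textsc{NExpTime}}

\title{Schaefer-Type Dichotomies for Elementary Multimodal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify universal first-order frame conditions by the propositional shape of their quantifier-free parts. A shape is a many-sorted constraint language $\Gamma$, closed under primitive positive definitions with constants. A condition of this shape may use any number of variables and any number of binary symbols of each sort.
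For Boolean $\Gamma$, multimodal logic is decidable over all equality-free conditions of shape $\Gamma$ if and only if $\Gamma$ does not define $u\Rightarrow(x\Leftrightarrow y)$ with $x,y$ of the same sort. If conditions may be guarded by equalities and inequalities, the only obstruction is $\neg u\vee\neg v\vee\neg w$.
For $\Gamma$ over arbitrary finite domains, multimodal logic with Boolean modalities is decidable over all conditions of shape $\Gamma$ if and only if $\Gamma$ has a $3$-edge polymorphism. In that case even two-variable logic with counting is in \NEXP{} over each fixed condition.
The three dichotomies hold for local and global satisfiability, in arbitrary and in finite models.
\end{abstract}

\section{Introduction}

A specification in a multimodal logic often comes with requirements that the modal language cannot state: a transition relation should be deterministic, one relation should contain another, some pattern of transitions should never occur. Such requirements can be collected in a universal first-order sentence $\Phi$ about the accessibility relations. Multimodal logic interpreted over the frames satisfying $\Phi$ is an \emph{elementary multimodal logic}.

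The basic question about these logics is which sentences $\Phi$ keep satisfiability decidable. No algorithm answers it sentence by sentence \cite{M26}, so one has to classify fragments. The best studied fragment, that of Horn sentences, restricts only the propositional shape of the quantifier-free part. There are infinitely many other shapes, for example Krom, dual Horn and affine formulas. A shape may also treat different relations differently, and so prescribe how they interact.

For propositional satisfiability, shapes were classified by Schaefer \cite{Sch78}, and they are now described by constraint languages. In this paper we carry out the corresponding classification for frame conditions.
\smallskip

{\bf Main results.}
Unrestricted universal sentences lead to undecidability with one relation \cite{HS11}, even with three variables and no equality \cite{KMO11}. For one relation, decidability is restored by transitivity in the equality-free case \cite{MO13}, and by the Horn shape \cite{MOK15}, as conjectured in \cite{HS08}. For two relations the Horn shape is not enough \cite{MOK15}, and Michaliszyn \cite{M18} showed that adding transitivity does not help. He pointed out that his sentences depend on an interaction between the relations. This raises the question of which interactions are harmful.

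We answer this question for every many-sorted Boolean constraint language $\Gamma$, and for Boolean modalities we also allow arbitrary finite domains. Throughout, a frame condition may use every relation that is primitive positive definable from $\Gamma$ and constants, and the number of symbols of each sort is not bounded. In each of three settings there is exactly one source of undecidability.
\begin{enumerate}
\item For Boolean $\Gamma$, ordinary modalities and equality-free conditions, it is the \emph{conditional copy} $u\Rightarrow(x\Leftrightarrow y)$. Without it, every fixed condition has the exponential model property.
\item For Boolean $\Gamma$, ordinary modalities and conditions guarded by equalities and inequalities, it is the clause $\neg u\vee\neg v\vee\neg w$.
\item For Boolean combinations of modalities and arbitrary finite domains, it is the encoding of a clause with three literals, which is possible exactly when $\Gamma$ has no $3$-edge polymorphism. With such a polymorphism, every condition can be rewritten, using auxiliary unary predicates, in two-variable logic with counting.
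\end{enumerate}
For finite $\Gamma$ all three criteria are decidable. Earlier classifications of modal satisfiability along Post's lattice restrict the connectives of the modal formula \cite{HSS10,BCGM26}. Here the modal formula is arbitrary and the frame condition is restricted.

The proofs borrow several ideas. Lemma~\ref{l:key} is due to Zhuk \cite{Zhuk17}; David and Zhuk \cite{DZ25} use it to analyse many-sorted Boolean languages. The weights in Lemma~\ref{l:helly} are of the kind used for q-Horn formulas \cite{BCHS94}. Our small models use the circular choice of witnesses from \cite{GKV97} and a variant of the finite chase from \cite{Ros11,BGO14}. The last two papers already yield decidability for negative clauses. The induction in Proposition~\ref{p:collapse} follows the treatment of subpowers in \cite{BD06,BIMMVW10}.

\section{Preliminaries}

\paragraph{Constraint languages.}
Fix a finite set of \emph{sorts}, each sort $s$ with a finite domain $D_s$ of at least two elements. A \emph{language} $\Gamma$ is a set of relations $\rho\subseteq D_{s_1}\times\dots\times D_{s_k}$, each given with its list of sorts. It is \emph{Boolean} if every $D_s$ is $\{0,1\}$. We write $+$ for addition modulo $2$.

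A relation is \emph{definable} if it can be defined by conjunction and existential quantification from relations of $\Gamma$, equalities between variables of one sort, and constants. In particular, fixing some variables of a definable relation gives a definable relation.

A \emph{polymorphism} is a family $f=(f_s)$ of operations $f_s\colon D_s^m\to D_s$ with $f_s(x,\dots,x)=x$ such that every relation of $\Gamma$ is closed under applying $f$ coordinatewise.

\begin{fact}[\cite{Gei68}; see \cite{BJ03} for sorts]\label{f:galois}
A relation is definable iff it is closed under all polymorphisms.
\end{fact}

A $7$-ary operation is a \emph{$3$-cube operation} if, applied coordinatewise to the seven formal triples of $\{x,y\}^3\setminus\{(x,x,x)\}$ in a fixed order, it returns $(x,x,x)$ for all $x,y$. A \emph{$3$-edge operation} satisfies $e(y,y,x,x)=e(y,x,y,x)=e(x,x,x,y)=x$. A \emph{parallelogram operation}, called $(1,2)$-parallelogram in \cite{KS12}, satisfies
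\begin{equation}\label{e:par}
p(x,x,y,z,y,y)=p(y,x,x,y,z,y)=p(y,x,x,y,y,z)=y .
\end{equation}
Examples are the majority of the last three arguments, and $x_1x_2^{-1}x_3$ in any group.

\begin{fact}[\cite{BIMMVW10,KS12}]\label{f:cube}
An algebra has a $3$-cube term iff it has a $3$-edge term iff it has a parallelogram term.
\end{fact}

We apply this to the algebra $\prod_s D_s$ whose operations are the polymorphisms.

\paragraph{Frames and sentences.}
A vocabulary is a finite set of binary symbols, each with a sort. A \emph{frame} $\M$ with a nonempty set of worlds $M$ interprets each symbol $R$ of sort $s$ as a function $M^2\to D_s$. For Boolean languages this is a Kripke frame. In general, we also view it as a relational structure with the predicates $R(x,y)=d$. A \emph{structure} $\str M$ is a frame with a valuation of propositional variables.

A \emph{$\Gamma$-sentence} is a finite conjunction of sentences
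\[
\forall\vec x\,.\,\rho(\alpha_1,\dots,\alpha_k),
\]
where $\rho$ is definable and the $\alpha_i$ are atoms $R(x,y)$ of the appropriate sorts. A \emph{$\Gamma$-sentence with equality} may have conjuncts $\forall\vec x\,.\,\eta(\vec x)\Rightarrow\rho(\alpha_1,\dots,\alpha_k)$, where $\eta$ is any Boolean combination of equalities between the variables $\vec x$. For example, determinism of $R$ is the Krom sentence with equality $\forall xyz\,.\,y\neq z\Rightarrow(\neg R(x,y)\vee\neg R(x,z))$.

The \emph{pullback} of $\M$ along a map $g\colon N\to M$ is the frame on $N$ in which $R(x,y)$ has the value $R(g(x),g(y))$. Equality-free universal sentences are preserved by pullbacks.

\paragraph{Logics.}
\emph{Multimodal logic} over Kripke frames has operators $\Diamond_R$ and $\square_R=\neg\Diamond_R\neg$ for each symbol $R$. The logic \emph{with Boolean modalities} has an operator $\Diamond_\beta$ for each Boolean combination $\beta$ of conditions $R=d$. The formula $\Diamond_\beta\psi$ holds at $x$ if $\psi$ holds at some $y$ such that $(x,y)$ satisfies $\beta$.

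For a fixed sentence $\Phi$, the problem SAT asks whether a given formula holds at some world of a structure whose frame satisfies $\Phi$. The problem GSAT asks that it hold at all worlds. FINSAT and GFINSAT ask the same for finite structures. We call these \emph{the four problems}.

Both logics are fragments of $\Ctwo$, two-variable first-order logic with equality and counting quantifiers.

\begin{fact}[\cite{PH05}]\label{f:c2}
Satisfiability and finite satisfiability of $\Ctwo$ are in \NEXP.
\end{fact}

Let $\varphi$ be a multimodal formula. A \emph{type} is a set of subformulas of $\varphi$ that respects the Boolean connectives, and $\tp(w)$ is the set of subformulas true at $w$. Now let $N$ be any set whose elements are labelled with types. A pair $(x,y)$ is \emph{$R$-permitted} if, for every subformula $\Diamond_R\psi$, whenever $\psi$ is in the type of $y$, then $\Diamond_R\psi$ is in the type of $x$. A \emph{witness} for $\Diamond_R\psi$ at $x$ is an $R$-successor of $x$ whose type contains $\psi$. Suppose that a frame on $N$ has only permitted edges, and that every diamond in the type of an element has a witness. Then, by induction on subformulas, the labels are the true types under the valuation that they induce.

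\section{The dichotomies}

A \emph{conditional copy} is a relation $u\Rightarrow(x\Leftrightarrow y)$ in which $x$ and $y$ have the same sort. A \emph{negative $3$-clause} is a relation $\neg u\vee\neg v\vee\neg w$ on any sorts.

\begin{theorem}\label{t:one}
Let $\Gamma$ be Boolean. If $\Gamma$ defines no conditional copy, then for every $\Gamma$-sentence $\Phi$, each multimodal formula $\varphi$ that is locally (globally) satisfiable over $\Phi$ is so in a structure of size $2^{|\varphi|^{O(1)}}$. Hence the four problems are in \NEXP. Otherwise there is a $\Gamma$-sentence for which the four problems are undecidable.
\end{theorem}

\begin{theorem}\label{t:two}
Let $\Gamma$ be Boolean. If $\Gamma$ defines no negative $3$-clause, then the four problems for multimodal logic are decidable over every $\Gamma$-sentence with equality. Otherwise there is a $\Gamma$-sentence with equality for which they are all undecidable.
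\end{theorem}

\begin{theorem}\label{t:three}
Let $\Gamma$ be any language. If $\Gamma$ has a $3$-edge polymorphism, then satisfiability and finite satisfiability of $\Ctwo$ are in \NEXP{} over every fixed $\Gamma$-sentence with equality. Otherwise there is an equality-free $\Gamma$-sentence with three variables for which the four problems for the logic with Boolean modalities are undecidable.
\end{theorem}

For finite $\Gamma$ the criteria can be tested by listing polymorphisms. Indeed, by Fact~\ref{f:galois}, a relation with $m\geq1$ tuples is definable iff it is closed under the $m$-ary ones.

Sorts allow us to describe interactions. For example, order the sorts and let $\Gamma$ consist of all negative clauses, the implications $u\Rightarrow v$ within each sort, and all rules $u_1\wedge\dots\wedge u_k\Rightarrow v$ whose premises have smaller sorts than $v$. In a formula built from these, a variable that is derivable from $u$ together with a variable $x$ of its own sort is derivable from one of the two alone. So $\Gamma$ defines no conditional copy. It lies on the decidable side of Theorem~\ref{t:one} and on the undecidable side of Theorem~\ref{t:two}.

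For one Boolean sort the theorems give the following table.

\begin{corollary}
Let $\Gamma$ be Boolean with one sort, and take the first row below that applies. The letter D means that SAT is decidable for every sentence of the given kind, and U that it is undecidable for some.
\begin{center}\upshape
\begin{tabular}{l|cccc}
 & one relation, & any vocabulary, & any vocabulary, & Boolean\\
$\Gamma$ is closed under & no equality & no equality & equality & modalities\\ \hline
majority (Krom) & D & D & D & D\\
$x+y+z$ (affine) & D & D & D & D\\
$x\vee y$ (dual Horn) & D & D & D & U\\
$x\wedge(y\vee z)$ & D & D & U & U\\
$x\wedge y$ (Horn) & D & U & U & U\\
none of these & U & U & U & U
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In the first two rows there is a parallelogram polymorphism. The negative $3$-clause is not closed under $\vee$. The conditional copy is not closed under $x\wedge(y\vee z)$, as the tuples $111,100,010$ show. By Post's classification \cite{Post41}, languages in the last four rows define, respectively, $u\vee v\vee w$, the negative $3$-clause, all Horn relations, and all relations. No clause with three literals is closed under a $3$-cube operation. The theorems now give all entries except the last two in the first column, which are from \cite{MOK15} and \cite{KMO11}.
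\end{proof}

\section{Undecidability}

Consider the following conditions on binary relations $H,V,Q$:
\begin{align}
&H(x,y)\wedge V(y,z)\wedge V(x,y')\wedge H(y',z')\Rightarrow Q(z,z'),\label{e:g1}\\
&Q(x,y)\wedge R(x,x')\wedge R(y,y')\Rightarrow Q(x',y')\qquad\text{for }R\in\{H,V\}.\label{e:g2}
\end{align}
A \emph{torus} is a set $\mathbb Z_m^2$ on which $H$ and $V$ are the two successor functions and $Q$ is the identity.

\begin{lemma}\label{l:grid}
Suppose that over $\Phi$ the logic has modalities for relations $H,V,Q$ and for the universal relation $U$. Let $\gamma$ be a modal formula without variables such that
\begin{itemize}
\item every frame of $\Phi$ in which $\gamma$ holds globally satisfies \eqref{e:g1} and \eqref{e:g2}, and
\item every torus is obtained as $(M,H,V,Q)$ from such a frame.
\end{itemize}
Then the four problems over $\Phi$ are undecidable.
\end{lemma}

\begin{proof}
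The domino systems that tile some torus are recursively inseparable from those that do not tile $\mathbb N^2$ (Berger, Gurevich and Koryakov; see \cite{BGG97}). Given a system, let $\varphi$ say that the current world has exactly one tile, that it has an $H$-successor and a $V$-successor, that all these successors have matching tiles, and that all its $Q$-successors have its own tile. A tiling of a torus gives a finite structure satisfying $\square_U(\gamma\wedge\varphi)$ globally.

Conversely, let this formula hold at a world $w$. Choose functions $h\subseteq H$ and $v\subseteq V$, and let words over $\{h,v\}$ act on worlds from the right. For all words $s,s'$, conditions \eqref{e:g1} and \eqref{e:g2} give $Q(w\cdot s\,hv\,s',\;w\cdot s\,vh\,s')$. So the tile of $w\cdot s$ depends only on the numbers of letters $h$ and $v$ in $s$, and we obtain a tiling of $\mathbb N^2$. Thus each of the four problems separates the two sets of systems.
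\end{proof}

\begin{proof}[Proof of undecidability in Theorem~\ref{t:one}]
Chaining conditional copies through quantified variables defines $u_1\wedge\dots\wedge u_k\Rightarrow(x\Leftrightarrow y)$ for every $k\geq1$. Give $H,V,U$ the sort of $u$, and $Q$ the sort of $x$. Let $\Phi$ consist of $U(x,y)=1$, of \eqref{e:g1} with the conclusion written as $Q(z,z')\Leftrightarrow1$, and of
\[
R(x,x')\wedge R(y,y')\Rightarrow\bigl(Q(x,y)\Leftrightarrow Q(x',y')\bigr)\qquad\text{for }R\in\{H,V\}.
\]
Tori satisfy $\Phi$, since their successor functions commute and are injective. Lemma~\ref{l:grid} applies with $\gamma=\top$.
\end{proof}

\begin{proof}[Proof of undecidability in Theorem~\ref{t:two}]
Let a negative $3$-clause on sorts $s_1,s_2,s_3$ be definable. Take $H,V$ of sort $s_1$, take $H',V'$ of sort $s_2$, and take $Z,Q,U$ of sort $s_3$. Using constants and equality guards, let $\Phi$ say that $U$ is universal and $Q$ is the identity. Add
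\begin{align*}
y\neq y'&\Rightarrow\neg R(x,y)\vee\neg R'(x,y')\qquad\text{for }R\in\{H,V\},\\
z\neq z'&\Rightarrow\neg H(x,y)\vee\neg V'(y,z)\vee\neg Z(x,z'),\\
z\neq z'&\Rightarrow\neg V(x,y)\vee\neg H'(y,z)\vee\neg Z(x,z').
\end{align*}
Let $\gamma$ require a successor along each of $H,H',V,V',Z$. If $\gamma$ holds globally, then $H=H'$ and $V=V'$ are commuting total functions. On a torus, take $Z$ to be the diagonal step. So Lemma~\ref{l:grid} applies.
\end{proof}

\begin{proof}[Proof of undecidability in Theorem~\ref{t:three}]
Let $a,b$ be tuples such that the pairs $(a_i,b_i)$ list all of $D_s^2$ for every sort $s$. Let $\rho$ be the closure of $\{a,b\}^3\setminus\{(a,a,a)\}$ under polymorphisms. It is definable. If it contained $(a,a,a)$, the polymorphism producing this tuple would be a $3$-cube operation, contrary to Fact~\ref{f:cube}. So $\rho$ contains exactly seven of the eight triples.

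Consider the following rules, each with two premises:
\begin{align*}
&H(x,y)\wedge V(y,z)\Rightarrow Z(x,z), && Q(x,y)\wedge R(y,z)\Rightarrow R(x,z)\quad(R\in\{H,V\}),\\
&V(x,y)\wedge H(y,z)\Rightarrow Z(x,z), && R(x,y)\wedge R(x,z)\Rightarrow Q(y,z)\quad(R\in\{H,V,Z\}).
\end{align*}
They imply \eqref{e:g1} and \eqref{e:g2}, and they hold on tori when $Z$ is the diagonal step. Replace each $R\in\{H,V,Z,Q\}$ by two tuples of symbols $R^+,R^-$ with the same sorts as $a$. Call a pair of worlds \emph{legal} if each $(R^+,R^-)$ has on it the value $(a,b)$, read as true, or $(b,a)$, read as false. Obtain $\Phi$ by replacing each rule $\alpha_1\wedge\alpha_2\Rightarrow\alpha_3$ by $\rho(\alpha_1^+,\alpha_2^+,\alpha_3^-)$. If all pairs are legal, then $\Phi$ is equivalent to the rules. Lemma~\ref{l:grid} applies with $\gamma=\square_{\neg\mathit{legal}}\bot$, with $\Diamond_R=\Diamond_{R^+=a}$ and with $\Diamond_U=\Diamond_\top$.
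\end{proof}

\section{Decidability without equality}

In this section $\Gamma$ is Boolean. We first determine what its relations look like when no conditional copy is definable. We then build small models.

\subsection{A normal form}

\begin{lemma}[Zhuk \cite{Zhuk17}]\label{l:key}
Every definable relation is an intersection of definable relations whose complements are affine subspaces over $\mathbb Z_2$.
\end{lemma}

\begin{proof}
Let $\rho$ be definable and $a\notin\rho$. Take a maximal definable $\sigma\supseteq\rho$ with $a\notin\sigma$, and put $C=\{y: a+y\notin\sigma\}$. Then $0\in C$, and it suffices to show that $C+c=C$ for every $c\in C$.

By maximality and Fact~\ref{f:galois}, $a=f(a+c,r_1,\dots,r_m)$ for some polymorphism $f$ and some $r_i\in\sigma$. The map $x\mapsto f(x,r_1,\dots,r_m)$ preserves $\sigma$, and on each coordinate it is constant or bijective. So it sends $a+y$ to $a+\pi_c(y+c)$, where $\pi_c$ sets certain coordinates to $0$. Writing $C_c=\pi_c^{-1}(C)$, we obtain
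\[
C_c+c\subseteq C .
\]
If $y\in C_c$, then also $\pi_c(y+c)+c\in C_c$. Hence $\pi_c(y+c)\in C$, that is, $y+c\in C_c$. Thus $C_c=C_c+c\subseteq C$.

In particular, $C$ contains the unit vector $e_i$ for every coordinate $i$ erased by $\pi_c$. For any $c'\in C$ we have $\pi_{c'}(e_i)\in\{0,e_i\}\subseteq C$, so $e_i\in C_{c'}$ and $e_i+c'\in C$. Therefore membership in $C$ does not depend on the erased coordinates. This means that $C=C_c$, and so $C+c=C$.
\end{proof}

For the rest of the section, assume that $\Gamma$ defines no conditional copy. Call a literal $\ell$ a \emph{switch} if $\ell\vee(x\Leftrightarrow y)$ is definable for fresh variables $x,y$ of some common sort. This depends only on the sign and the sort of $\ell$. By assumption, no negative literal is a switch. Note that
\begin{equation}\label{e:switch}
\text{if $\ell\vee(x+z=b)$ is definable, with $x,z$ of any sorts, then $\ell$ is a switch,}
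\end{equation}
since $\exists z\,.\,(\ell\vee x+z=b)\wedge(\ell\vee y+z=b)$ defines $\ell\vee(x\Leftrightarrow y)$.

A sort is \emph{upward} if its positive literals are switches. A sort is \emph{clausal} if it occurs in a definable clause on two distinct variables, neither of which has an upward sort. The remaining sorts are \emph{linear}. We use the same words for variables and symbols.

\begin{lemma}\label{l:nf}
Every definable relation is a conjunction of definable constraints of the following kinds, each on a subset of its variables. Here $u_1,\dots,u_m$ are upward variables and $m\geq0$.
\begin{itemize}
\item[(U)] A conjunction of dual Horn clauses on upward variables.
\item[(L)] $u_1\vee\dots\vee u_m\vee\kappa$, where $\kappa$ is a linear equation on linear variables.
\item[(C)] $u_1\vee\dots\vee u_m\vee\kappa$, where $\kappa$ is a definable clause, or a definable equation in two variables, on clausal variables.
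\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:key} and Gaussian elimination, it suffices to consider a definable relation
\[
\sigma=\bigvee_j\,\bigl(y_j\neq L_j(\vec x)\bigr),
\]
where the $y_j$ are distinct variables outside $\vec x$ and the $L_j$ are affine functions. We discard the variables that do not occur in this expression.

Suppose that some $x$ occurs in $q\geq2$ of the $L_j$. Fix the rest of $\vec x$, and falsify the other disjuncts by fixing their $y_j$. What remains says that certain literals $z_0=x,z_1,\dots,z_q$ are not all equal. Fixing all but two of them, first to true and then to false, defines $z_i\neq z_j$ for all $i\neq j$. Passing through a third index defines $z_i=z_j$. So on the sort of $x$ we can define negation and the ternary not-all-equal relation $\mathit{NAE}$. Since $a\vee b\vee c$ is equivalent to $\exists w\,.\,\mathit{NAE}(a,b,w)\wedge\mathit{NAE}(\neg w,c,0)$, all clauses with three literals of this sort are definable. This gives a conditional copy, a contradiction.

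Hence $\sigma$ is a disjunction of equations on disjoint sets of variables. Suppose that one of them has at least two variables. By fixing variables and using \eqref{e:switch}, every other disjunct that is a literal is a switch. No other disjunct has two or more variables, since it could be turned into a negative literal. So $\sigma$ is either a clause or has the form $u_1\vee\dots\vee u_m\vee E$, where the $u_i$ are upward and $E$ is an equation in at least two variables. There are three cases.

First, let $\sigma$ be a clause containing $\neg u$ with $u$ upward. For every other literal $\ell$ of $\sigma$, the clause $\neg u\vee\ell$ is definable. Resolving it with $u\vee(x\Leftrightarrow y)$ shows that $\ell$ is a switch. So $\sigma$ is of kind (U).

Second, let an upward variable $u$ occur in $E$. For any other variable $v$ of $E$, fixing the remaining variables defines $u=v+b$, so the literal $v+b$ is a switch. Thus $b=0$ and $v$ is upward. A third variable in $E$ would allow us to choose $b=1$. So $E$ is $u\Leftrightarrow v$, and $\sigma$ is again of kind (U).

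In the remaining case, $\sigma=u_1\vee\dots\vee u_m\vee\kappa$, where $\kappa$ is a definable clause or equation without upward variables. If $\kappa$ is empty, then $\sigma$ is of kind (U). If it is one literal, then $\sigma$ is of kind (L) or (C). If it is a longer clause, then all its variables are clausal by definition.

Finally, let $\kappa$ be an equation in at least two variables. If all of them are linear, then $\sigma$ is of kind (L). Otherwise $\kappa$ contains a clausal variable $z$, and some clause $(z=c)\vee\ell$ is definable with $\ell$ not upward. If $\kappa$ had three or more variables, we could substitute for $z$ an expression $x+x'+b$, and \eqref{e:switch} would make $\ell$ a switch. So $\kappa$ has two variables. Substituting for $z$ shows that the other one is clausal too, and $\sigma$ is of kind (C).
\end{proof}

The next lemma says that conflicts on clausal sorts have bounded size.

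\begin{lemma}\label{l:helly}
For every $k\geq2$ there is $B\geq1$ with the following property. Let $F$ be a finite system on clausal variables, consisting of instances of definable clauses with at most $k$ literals and of definable equations in two variables. Let $X$ be a set of variables. If every subset of $X$ of size at most $B$ is true in some solution of $F$, then all of $X$ is true in some solution of $F$.
\end{lemma}

\begin{proof}
A \emph{signed sort} is a clausal sort with a sign. Write $\alpha\preceq\beta$ if $\ell\Rightarrow\ell'$ or $\ell\Leftrightarrow\ell'$ is definable, where $\ell,\ell'$ are literals of signed sorts $\alpha,\beta$ on distinct variables. This is a preorder, and $\alpha\preceq\beta$ implies $\neg\beta\preceq\neg\alpha$. Put
\[
r(\alpha)=|\{\beta:\beta\preceq\alpha\}|-|\{\beta:\beta\preceq\neg\alpha\}| .
\]
Then $r(\neg\alpha)=-r(\alpha)$. If $\alpha\preceq\beta$, then $r(\alpha)\leq r(\beta)$, and the inequality is strict unless $\beta\preceq\alpha$. We apply $\preceq$ and $r$ to literals through their signed sorts.

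Write each equation as two clauses. For these, and for definable clauses $\ell_1\vee\ell_2$, we have $\neg\ell_1\preceq\ell_2$, and so $r(\ell_1)+r(\ell_2)\geq0$.

Now let $\ell_1,\ell_2,\ell_3$ be three literals of a longer definable clause. Again $\neg\ell_1\preceq\ell_2$. If also $\ell_2\preceq\neg\ell_1$, we can define $\ell_1\vee\neg\ell_1'\vee\ell_3$, where $\ell_1'$ is a fresh literal of the same signed sort as $\ell_1$. Together with its symmetric version, this makes $\ell_3$ a switch, which is impossible for a clausal sort. So $r(\ell_1)+r(\ell_2)\geq1$ for any two literals of such a clause.

Give a literal $\ell$ with $r(\ell)=r$ the weight
\[
w(\ell)=\begin{cases}(2k)^{-r}&\text{if }r>0,\\ 1/2&\text{if }r=0,\\ 1-(2k)^{r}&\text{if }r<0.\end{cases}
\]
The weight decreases as $r$ grows, and $w(\ell)+w(\neg\ell)=1$. We claim that each clause of $F$ has total weight at most $1$. For at most two literals this is now immediate. For a longer clause, let $r$ be the least rank in it. If $r>0$, the total is at most $1/2$. If $r=0$, it is at most $1/2+k/(2k)$. If $r<0$, all other ranks are at least $1-r$, and the total is at most $1-(2k)^r+k(2k)^{r-1}$. Identifying variables does not increase the total.

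A resolvent of two clauses of weight at most $1$ has weight at most $1+1-1$. So every clause derivable from $F$ by resolution has at most $B=\lceil1/\min w\rceil$ literals. If $X$ is true in no solution, then $F$ entails $\bigvee_{x\in X}\neg x$. By completeness of resolution, a subclause is derivable. Its variables form a subset of $X$ of size at most $B$ that is true in no solution.
\end{proof}

\subsection{Small models}

\begin{proof}[Proof of decidability in Theorem~\ref{t:one}]
By Lemma~\ref{l:nf}, we may assume that every conjunct of $\Phi$ is of kind (U), (L) or (C). Let $\str M$ be a structure whose frame $\M$ satisfies $\Phi$, and let $T$ be the set of types, with respect to $\varphi$, that it realises. We construct a structure of size $2^{|\varphi|^{O(1)}}$ that satisfies $\Phi$ and realises exactly the types in $T$. This gives all claims, since such a structure can be guessed and checked in exponential time. Below, a \emph{typed set} is a finite set labelled with types from $T$, and all maps preserve types.

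\medskip\noindent\emph{Upward symbols.}
On any typed set $N$, interpret each upward symbol as the union of its pullbacks along all maps $N\to M$. All these edges are permitted. Dual Horn clauses are preserved by nonempty unions, so the conjuncts of kind (U) hold.

Substitute this interpretation into all instances over $N$ of the other conjuncts. For each linear or clausal symbol $R$, add $\neg R(x,y)$ for all pairs that are not $R$-permitted. We obtain two independent systems whose variables are ground atoms. The system $F_L(N)$ consists of linear equations, and $F_C(N)$ is of the form considered in Lemma~\ref{l:helly}. Let $B$ be given by that lemma; it depends only on $\Gamma$ and $\Phi$.

Upward atoms occur only positively in (L) and (C). Also, the upward relations on $N$ contain the pullbacks of those on $M$, and of those on any other typed set. Therefore:
\begin{itemize}
\item[(P1)] the pullback of $\M$ along any map $N\to M$ solves $F_L(N)$ and $F_C(N)$;
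\item[(P2)] the pullback of a solution of $F_L(N')$ along any map $N\to N'$ solves $F_L(N)$, and likewise for $F_C$.
\end{itemize}

\medskip\noindent\emph{Linear symbols.}
Let $R$ be linear and $s,t\in T$. Call $(R,s,t)$ \emph{flexible} if $M$ has worlds $x_0,x_1$ of type $s$ and $y_0,y_1$ of type $t$ with $\sum_{i,j}R(x_i,y_j)=1$. Otherwise, consider the matrix of $R$ whose rows are the worlds of type $s$ and whose columns are the worlds of type $t$. Any two of its columns are equal or complementary, so it has at most two distinct columns.

Choose $M_0\subseteq M$ of size $O(|T|^2)$ that contains a world of each type and, for each inflexible triple, a representative of each distinct column. Let $N_L=M_0\times\mathbb Z_3\times\mathit{sub}(\varphi)$, typed by the first coordinate, where $\mathit{sub}(\varphi)$ is the set of subformulas. Start with the pullback of $\M$ along the projection. It solves $F_L(N_L)$.

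Consider $v=(x,i,\xi)\in N_L$ and $\delta=\Diamond_R\psi\in\tp(x)$ with $R$ linear. Let $y$ be a witness for $\delta$ at $x$ in $\str M$. Choose $y'\in M_0$ of the same type as $y$, and with the same column as $y$ if $(R,\tp(x),\tp(y))$ is inflexible. We want $v'=(y',i+1,\delta)$ to be a witness for $\delta$ at $v$. Because of the last two coordinates, $v\neq v'$, and the sets $\{v,v'\}$ are distinct for distinct pairs $(v,\delta)$.

If $R(v,v')$ is false, the triple is flexible. Take the corresponding $x_0,x_1,y_0,y_1$. For $a,b\in\{0,1\}$, let $g_{ab}\colon N_L\to M$ send $v$ to $x_a$ and $v'$ to $y_b$, and agree with the projection elsewhere. Add the four pullbacks along the $g_{ab}$ to the current solution. A sum of five solutions of a linear system over $\mathbb Z_2$ is a solution. The four new terms cancel on every atom that does not involve both $v$ and $v'$, and they flip $R(v,v')$. So these corrections do not interfere with each other. We obtain a solution of $F_L(N_L)$ with witnesses for all linear diamonds.

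\medskip\noindent\emph{Clausal symbols.}
Let $J$ consist of the subformulas $\Diamond_R\psi$ with $R$ clausal, and one extra letter $\iota$. For $w\in M$ and $\delta\in J$, let $w\cdot\delta$ be a witness for $\delta$ at $w$ if $\delta\in\tp(w)$, and let $w\cdot\delta=w$ otherwise. Extend this action to words. Write $w\equiv_j w'$ if $\tp(w\cdot s)=\tp(w'\cdot s)$ for all $s\in J^*$ with $|s|\leq j$. The equivalence $\equiv_{2B}$ has $2^{|\varphi|^{O(1)}}$ classes. Let $M_1$ be a set of representatives, and write $[w]$ for the representative of $w$. Put
\[
N_C=\mathbb Z_{B+1}\times M_1\times J^B,\qquad
(i,w,s_1\dots s_B)\cdot\delta=(i+1,\,[w\cdot s_1],\,s_2\dots s_B\delta).
\]
Give $v=(i,w,s)$ the type of $w\cdot s$. Every type of $T$ occurs, as we may take $s=\iota^B$. The type of $v\cdot\delta$ is that of $w\cdot s\delta$. So it suffices to find a solution of $F_C(N_C)$ that makes true all atoms $R(v,v\cdot\delta)$, where $\delta=\Diamond_R\psi\in J$ belongs to the type of $v$.

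By Lemma~\ref{l:helly} and (P1), it is enough to show that any set of at most $B$ such atoms is sent to true atoms by some map $g\colon N_C\to M$. Regard the chosen atoms as edges $v\to v\cdot\delta$. We define $g$ on each connected component of this graph separately, and choose any world of the right type elsewhere.

Each edge increases the first coordinate by $1$ modulo $B+1$, and each simple undirected cycle has at most $B$ edges. So a component has a level function $\lambda$, with values in $\{0,\dots,B\}$, that increases by $1$ along each edge. For $v=(i,w,s)$ in the component, write $s=s'_vs''_v$ with $|s''_v|=\lambda(v)$, and put $o_v=w\cdot s'_v$. For an edge $v\to v'=v\cdot\delta$ we have $\lambda(v)<B$ and
\[
s''_{v'}=s''_v\delta,\qquad
o_v=(w\cdot s_1)\cdot s_2\dots s_{B-\lambda(v)},\qquad
o_{v'}=[w\cdot s_1]\cdot s_2\dots s_{B-\lambda(v)} .
\]
Thus $o_v\equiv_B o_{v'}$, and all worlds $o_v$ of the component lie in one $\equiv_B$-class. Fix $o$ in this class and put $g(v)=o\cdot s''_v$. This world has the type of $o_v\cdot s''_v$, which is the type of $v$. For every edge we have $g(v\cdot\delta)=g(v)\cdot\delta$, so the chosen atoms are sent to true ones.

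\medskip\noindent\emph{Combining the parts.}
Let $N$ consist of the pairs in $N_L\times N_C$ whose components have the same type. Interpret the upward symbols as above, and pull back the linear symbols from $N_L$ and the clausal symbols from $N_C$. By (P2), the frame satisfies $\Phi$ and has only permitted edges. Both projections are surjective, so all linear and clausal diamonds have witnesses.

Finally, let an upward diamond $\Diamond_R\psi$ belong to the type of $v\in N$. Take $x\in M$ of this type and a witness $y$ at $x$. Each type occurs at least three times in $N$, so some $v'\neq v$ has the type of $y$. Some map $N\to M$ sends $v$ to $x$ and $v'$ to $y$. Hence $R(v,v')$ holds, and $v'$ is a witness.
\end{proof}

\section{Decidability with equality or Boolean modalities}

Equality guards are not preserved by pullbacks, so a different method is needed. We reduce to $\Ctwo$. To make the reduction effective, we use a many-sorted form of Ramsey's argument \cite{Ram30}.

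\begin{lemma}\label{l:ramsey}
Let $\Theta$ be a universal relational sentence, possibly with equality, whose models are partitioned into $q$ classes by unary predicates. One can compute a number $\theta$ such that the existence of a model with finite class sizes $n_1,\dots,n_q$ depends only on the numbers $\min(n_i,\theta)$.
\end{lemma}

\begin{proof}
Let $k$ bound the number of variables and the arities. Put $\theta_0=0$. By the product Ramsey theorem, we can compute $\theta_{j+1}>\theta_j$ with the following property. In any structure, take at most $q\theta_j$ parameters and at most $q$ disjoint linearly ordered sets, each with at least $\theta_{j+1}$ elements. Then the sets have subsets of size $k$ such that the atomic type, over the parameters, of a $k$-tuple from these subsets depends only on which sets its entries come from and on their order within each set.

Put $\theta=\theta_{q+1}$. In a finite model there is $j\leq q$ such that no class size lies strictly between $\theta_j$ and $\theta_{j+1}$. Keep the classes of size at most $\theta_j$ as parameters, and choose subsets of the other classes as above. Replace these other classes by ordered sets of any finite sizes, and copy the value of each atom from a tuple with the same pattern. Every $k$-tuple of the new structure has the atomic type of a tuple of the old one, so $\Theta$ still holds. All classes of size at least $\theta$ are among those replaced, which proves the claim.
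\end{proof}

Fix a vocabulary and a finite set $T$, whose elements we again call types. A \emph{typed frame} is a frame with a map from its worlds to $T$. For a class $\K$ of typed frames and a finite typed set $N$, let $\K(N)$ be the set of members of $\K$ with this universe and typing.

\begin{prop}\label{p:collapse}
Let $\K$ be the class of typed frames that can be expanded to models of a universal relational sentence $\Theta$, possibly with equality. Suppose that each sort has a parallelogram operation, and that every set $\K(N)$ is closed under applying these operations atom by atom. Then one can compute from $\Theta$ a $\Ctwo$ sentence, with additional unary predicates, whose models have exactly the members of $\K$ as their reducts.
\end{prop}

\begin{proof}
The class $\K$ is closed under isomorphisms and substructures. By compactness, a typed frame is in $\K$ as soon as all its finite substructures are.

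A \emph{slot} is a set of one or two worlds. Its \emph{content} consists of the values of the atoms whose set of arguments is exactly this slot. The \emph{link} of a pair $(x,y)$ of distinct worlds consists of the types of $x$ and $y$ and all values $R(x,y)$ and $R(y,x)$. Let $A$ be the finite set of possible links.

Consider the following properties of a finite typed set $N$ with a few named elements.
\begin{itemize}
\item[(a)] Two members of $\K(N)$ have prescribed contents on a named two-element slot and agree on all other slots.
\item[(b)] Some member of $\K(N)$ has prescribed contents on two named intersecting slots.
\end{itemize}
Each asserts the existence of a model of a universal sentence with given class sizes. The named elements form one-element classes, the other elements are classified by type, and in (a) we use two copies of the vocabulary. By Lemma~\ref{l:ramsey}, we can compute $\theta\geq1$ such that these properties depend only on the prescribed data, the types of the named elements, and the numbers of other elements of each type counted up to $\theta$.

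Given a set $P$ of worlds, call a slot \emph{outer} if it has two elements and is disjoint from $P$, and \emph{inner} otherwise. We claim that a typed frame $\M$ belongs to $\K$ iff there is $P\subseteq M$ with $|P|\leq\theta|T|+6|A|$ such that:
\begin{enumerate}
\item every type occurring outside $P$ occurs at least $\theta$ times in $P$, and every link occurring on an outer slot occurs on three disjoint pairs in $P$;
\item for every outer slot $e$, the restriction of $\M$ to $P\cup e$ is in $\K$;
\item for every finite $N$ with $P\subseteq N\subseteq M$, some member of $\K(N)$ agrees with $\M$ on all inner slots;
\item for every finite $N\subseteq M$ and any two intersecting slots of $N$, some member of $\K(N)$ agrees with $\M$ on both.
\end{enumerate}

\medskip\noindent\emph{Necessity.}
If $\M\in\K$, then conditions 2--4 follow by restriction. To obtain condition~1, put into $P$ either $\theta$ worlds of each type or, if there are fewer, all of them. For each link, add three disjoint pairs with this link or, if there are no such three, a maximal family of disjoint pairs with this link.

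\medskip\noindent\emph{Sufficiency.}
Fix a finite $N$ with $P\subseteq N\subseteq M$. We show that the restriction of $\M$ to $N$ is in $\K$.

First, for an outer slot $e$ and any slot $e'$ of $N$, some member of $\K(N)$ agrees with $\M$ on both. If they intersect, this is condition~4. Otherwise, use condition~1 to replace $e$ by a pair in $P$ that has the same link and is disjoint from $e'$. If $e'$ is outer, replace it in the same way, avoiding the replacement of $e$. The two slots are now inner, so condition~3 gives a member agreeing with $\M$ on them. A type-preserving permutation of $N$ carries it to the required member.

Next, let $I$ be a set of slots of $N$ containing all inner ones, and let $r\in\K(N)$ agree with $\M$ on $I$. By condition~3, such $I$ and $r$ exist. It suffices to show that any outer slot $e\notin I$ can be added to $I$.

Let $a$ and $b$ be the contents of $e$ in $\M$ and in $r$. The restrictions of $\M$ and $r$ to $P\cup e$ are both in $\K$, and they agree on all slots other than $e$. By condition~1, the sets $P$ and $N\setminus e$ have the same numbers of elements of each type, counted up to $\theta$. So property (a) transfers from $P\cup e$ to $N$. We obtain $d_a,d_b\in\K(N)$ that have contents $a$ and $b$ on $e$ and agree elsewhere.

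We prove by induction on $|I'|$ that, for each nonempty $I'\subseteq I$, some member of $\K(N)$ agrees with $\M$ on $I'\cup\{e\}$. The case $|I'|=1$ was shown above. Otherwise, split $I'$ into nonempty parts $I_1,I_2$, and let $r_i\in\K(N)$ agree with $\M$ on $I_i\cup\{e\}$. Apply the parallelogram operations to obtain
\[
p(r,d_b,d_a,r,r_2,r_1)\in\K(N).
\]
On $e$, the arguments are $(b,b,a,b,a,a)$. On a slot of $I_1$ whose content in $\M$ is $c$, they have the form $(c,d,d,c,*,c)$. On such a slot of $I_2$, they have the form $(c,d,d,c,c,*)$. By \eqref{e:par}, the result agrees with $\M$ on $I'\cup\{e\}$. Taking $I'=I$ completes the proof of the claim.

\medskip\noindent\emph{Expressing the conditions.}
Take a disjunction over the possible sizes and atomic diagrams of $P$, and name the elements of $P$ by unary predicates that hold exactly once. The \emph{profile} of $x\notin P$ consists of its type and the contents of $\{x\}$ and of $\{x,y\}$ for each $y\in P$. Each profile is definable with two variables. Conditions 1 and 2 only restrict the diagram of $P$ and the profiles and links outside $P$, so they are expressible with two variables.

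For condition~3, apply Lemma~\ref{l:ramsey} with the elements of $P$ and the profiles as classes. The condition then depends only on the numbers of worlds with each profile, counted up to a computable threshold. The admissible counts are found by inspecting finitely many finite structures. This is expressible in $\Ctwo$.

By the choice of $\theta$ for (b), condition~4 is a finite conjunction of statements of this form: if a given pattern of types and contents occurs on two intersecting slots, then the numbers of worlds of each type, counted up to $\theta+3$, lie in a computable set. Such a pattern occurs iff some world $x$ has one or two distinct neighbours with prescribed links, and possibly a prescribed content of $\{x\}$. (If both slots are $\{x\}$, only the type and the content of $\{x\}$ are prescribed.) This too is expressible in $\Ctwo$.
\end{proof}

\begin{proof}[Proof of decidability in Theorem~\ref{t:three}]
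By Fact~\ref{f:cube}, $\Gamma$ has a parallelogram polymorphism. Let $\Phi$ be a $\Gamma$-sentence with equality, and let $\K$ be its class of frames, with one type. On a fixed finite set, the equality guards can be evaluated, and $\Phi$ becomes a conjunction of definable constraints on ground atoms. So every $\K(N)$ is closed under the polymorphism. Proposition~\ref{p:collapse} gives a $\Ctwo$ sentence $\chi$, whose auxiliary predicates we take to be fresh. A $\Ctwo$ sentence $\varphi$ is (finitely) satisfiable over $\Phi$ iff $\varphi\wedge\chi$ is (finitely) satisfiable. Now apply Fact~\ref{f:c2}.
\end{proof}

A language on the decidable side of Theorem~\ref{t:two} need not have a parallelogram polymorphism. We obtain the required closure by passing to subrelations, which are enough to carry witnesses.

\begin{proof}[Proof of decidability in Theorem~\ref{t:two}]
The language defines no conditional copy, since
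\[
\exists x,y\,.\,(u\Rightarrow(0\Leftrightarrow x))\wedge(v\Rightarrow(x\Leftrightarrow y))\wedge(w\Rightarrow(y\Leftrightarrow1))
\]
is a negative $3$-clause. By Lemma~\ref{l:nf}, we may assume that each conjunct of $\Phi$ is a constraint of kind (U), (L) or (C) under an equality guard.

Given $\varphi$, let $T$ be the set of all its types. Let $\K$ consist of the typed frames $(M,(R')_R)$ for which there is a frame $(M,(R)_R)$ that satisfies $\Phi$, has only permitted edges, and has $R'=R$ for linear symbols and $R'\subseteq R$ for the other symbols. This is the class of reducts of the models of a universal sentence computable from $\Phi$ and $\varphi$.

The formula $\varphi$ is locally (globally) satisfiable over $\Phi$ iff some member of $\K$ has witnesses for all diamonds and has $\varphi$ in the type of some (every) world. The same holds for finite structures. These requirements can be written with two variables. By Fact~\ref{f:c2}, it remains to check the closure hypothesis of Proposition~\ref{p:collapse}.

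Let $N$ be a finite typed set with $\K(N)\neq\emptyset$. Instantiate $\Phi$ over $N$, evaluate the guards, and forbid all edges that are not permitted. The constraints on upward atoms alone are dual Horn, so they have a greatest solution $\hat u$. Every solution of the whole system remains a solution when its upward part is replaced by $\hat u$. Substituting $\hat u$ leaves two independent systems, with solution sets $S_L$ on the linear atoms and $S_C$ on the clausal atoms. Writing ${\downarrow}$ for downward closure in the coordinatewise order, we have
\[
\K(N)={\downarrow}\{\hat u\}\times S_L\times{\downarrow}S_C .
\]
The first factor is closed under majority, and the second under $x+y+z$.

For the third factor, let $X$ be a minimal set of atoms that are not all true in any member of $S_C$. The projection of $S_C$ to $X$ is definable. It omits the tuple $1\dots1$ and contains every tuple with exactly one $0$. Apply Lemma~\ref{l:nf} to this projection. Some resulting constraint excludes $1\dots1$, and it must mention all of $X$. If $|X|\geq3$, this constraint is a clause of kind (C), so it is $\bigvee_{x\in X}\neg x$. Fixing variables would give a negative $3$-clause. Hence $|X|\leq2$. So ${\downarrow}S_C$ is defined by Krom clauses and is closed under majority.

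We can therefore use $x_1+x_2+x_3$ on linear sorts, and the majority of $x_4,x_5,x_6$ on the other sorts. Both are parallelogram operations.
\end{proof}

\section{Discussion and conclusions}

We determined which propositional shapes of universal frame conditions guarantee decidability, when shapes are closed under primitive positive definitions with constants and the vocabulary is unrestricted. For Boolean sorts, ordinary modalities and no equality, an interaction is harmful exactly when it lets the presence of an edge make two atoms of one sort equivalent. Equality guards and Boolean modalities move the border, and each new border is again given by a single obstruction.

Some finer questions lie outside this classification. We do not limit the number of symbols of each sort, whereas the unimodal Horn theorem of \cite{MOK15}, and the question in \cite{M18} about conjuncts with one relation, depend on such a limit. We do not treat transitivity as a separate axiom: its shape $u\wedge v\Rightarrow w$ defines a conditional copy, although the axiom alone is harmless. It would be interesting to know which of the decidable shapes stay decidable when some relations are required to be transitive. Finally, the translation behind Theorem~\ref{t:two} uses Ramsey numbers that depend on the input formula, and we leave the exact complexity of that case open.

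\end{document}
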